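# Private Multi-Group Aggregation with Bounded Second Moments: An Asymptotically Exact Trade-off

Claude

*Autonomous unpublished manuscript*

**Abstract.** In private multi-group aggregation (PMGA), each of $n$ users belongs to one of $k$ groups and has a value in $\{\pm1,\dots,\pm m\}$. A server estimates the sum of the values in every group, while each user's group must remain $\epsilon$-locally private. Naim, D'Oliveira and El Rouayheb gave two schemes whose relative mean square error bounds grow as $m^4/n$. They asked for the best accuracy at a given privacy level and communication cost.

We answer this question when privacy and accuracy are required for all value distributions with second moment at most $\sigma^2$, and each user sends one $b$-bit answer. Fix $k\ge2$, $\epsilon>0$ and $\sigma>1$, and let $\Lambda=\ln\min\{m,\sqrt n\}\to\infty$. We determine the minimax error up to a factor $1+o(1)$, uniformly in $b$. It has order $\Lambda^2/n$ for constant $b$ and order $\Lambda/n$ for large $b$. Reaching the latter order takes $\log\Lambda-O(1)$ bits, however small the fixed $\epsilon$ is. Our scheme uses independent queries, and our lower bound also covers adaptive ones.

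**Index Terms.** Local differential privacy, heavy tails, communication constraints, minimax estimation.

## I. Introduction

Suppose a server wants the total medical expenses of a population, broken down by a sensitive attribute such as immigration status. The participants are willing to contribute their expenses, provided that their answers say little about their status. This is an instance of the PMGA problem of Naim, D'Oliveira and El Rouayheb [1].

The privacy definition of [1] averages over a user's value, so the randomness of the value can help hide the group. The Query and Aggregate (Q&A) scheme of [1] benefits from this when the values are close to uniform. Expenses, incomes and usage counts are far from uniform, since they have a huge range and are rarely large. For such data, both Q&A and the Randomized Group (RG) scheme of [1] pay a factor $m^4$ for the range.

We assume one piece of side information, an upper bound on the second moment of the values. Under this assumption the dependence on the range can be made logarithmic. We find the optimal leading constant for every communication budget.

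### A. Related Work

Privacy over a class of data distributions is an instance of the Pufferfish framework [2]. Local versions include profile-based privacy [3] and robust local differential privacy [4]. Our Definition 1 is the definition of [1], imposed on a class of distributions as in [4]. The classes in [4] are the full simplex and $\chi^2$ confidence sets, and utility there is mutual information.

Under ordinary local differential privacy (LDP), a mean with bounded second moment has minimax square error of order $n^{-1/2}$ [5]. Communication is cheap in that model. For small $\epsilon$, public randomness reduces any non-interactive protocol to one bit per user, at a constant cost in sample size [6]. For bounded vectors and frequencies, the order of the error is set by the stricter of the privacy and communication constraints [7]. Exact one-bit constants are known for distribution estimation [8].

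Without privacy, Lau and Scarlett [9] showed that one-bit mean estimation under finite variance loses exactly one logarithmic factor. Miao [10] attained their rates non-adaptively.

Several of our ingredients come from earlier work:

- Independent random signs for the groups are the binary case of Q&A [1].
- Random thresholds spread over geometric scales are used in [9].
- Letting one group's answer probability range over a factor $e^{2\epsilon}$ appears in RG [1] and in Secret Randomised Response [4].
- Combining a Fisher information bound with the van Trees inequality is a standard route to lower bounds [11], [12].

### B. Contributions

For fixed $k,\epsilon,\sigma$ and growing $m$ and $n$, we give a scheme and a matching lower bound for PMGA over the second-moment class, with one answer per user. This settles, in that regime, the first open problem of [1]. It also shows how far the answer alphabet can be reduced, which is the second direction proposed there.

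The result differs from ordinary LDP in two ways. For $m\ge\sqrt n$ and enough bits, the error has order $(\ln n)/n$ instead of $n^{-1/2}$. Moreover, one-bit answers lose an unbounded factor at every fixed privacy level.

The optimal scheme combines two kinds of symbols, modeled on Q&A and on RG. The main step of the lower bound shows that, on our hard instances, no private channel is asymptotically more informative than a mixture of these two kinds.

### C. Paper Organization

Section II defines the model and Section III states the main results. Section IV constructs the scheme, and Section V sets up the lower bound. Section VI compares the communication regimes and treats a fixed total budget. Section VII concludes. The proofs are in the appendices.

### D. Notation

We write $[n]=\{1,\dots,n\}$, $x^+=\max\{x,0\}$ and $\log=\log_2$. The vector $\mathbf e_g$ is the $g$th standard basis vector of $\mathbb R^k$, and $\|\cdot\|$ is the Euclidean norm. Throughout,
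$$\beta=e^\epsilon,\qquad s=\sigma^2-1,\qquad N=2^b-1,\qquad \Lambda=\ln\min\{m,\sqrt n\}.$$
In asymptotic statements, $k\ge2$, $\epsilon>0$ and $\sigma>1$ are fixed, and implied constants depend only on them. A term $o(1)$ vanishes as $\Lambda\to\infty$, uniformly in $n$, $m$ and $b$. We write $x\sim y$ for $x=(1+o(1))y$.

## II. Problem Formulation

User $i\in[n]$ has a group $G_i\in[k]$ and a value $V_i\in\mathcal V=\{\pm1,\dots,\pm m\}$. The pairs are i.i.d., with $\Pr(G_i=g,V_i=v)=\theta_gp_g(v)$. The server estimates
$$\mathbf S=\sum_{i=1}^nV_i\,\mathbf e_{G_i}.$$
Neither $\theta$ nor $p$ is known, except that $p$ belongs to
$$\mathcal P_\sigma=\Big\{p:\ \sum_vp_g(v)v^2\le\sigma^2\text{ for every }g\in[k]\Big\}.$$

The users are contacted in order, once each. User $i$ receives a query $q$, which may depend on the server's randomness and on earlier answers. Using local randomness, the user returns the answer $a$ with probability $K_q(a\mid g,v)$. We evaluate a scheme by three criteria.

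**(i) Communication.** For each query, the answer takes at most $2^b$ values, where $b\ge1$ is an integer. The total cost is $nb$. As in [1], queries are not charged.

**(ii) Accuracy.** The relative mean square error is $\mathcal E=n^{-2}\,\mathbb E\|\hat{\mathbf S}-\mathbf S\|^2$. Estimators may be biased.

**(iii) Privacy.** The group must be protected under every distribution consistent with the side information.

**Definition 1.** A channel $K$ is *$\epsilon$-private on $\mathcal P_\sigma$* if, for all $p\in\mathcal P_\sigma$, all groups $g,g'$ and all answers $a$,
$$\sum_vp_g(v)K(a\mid g,v)\le e^\epsilon\sum_vp_{g'}(v)K(a\mid g',v).\tag{1}$$
A scheme is $\epsilon$-private on $\mathcal P_\sigma$ if $K_q$ is so for every query $q$.

We denote by $\mathcal E^*(n,m,b)$ the infimum, over such $b$-bit schemes, of $\sup_{\theta,\,p\in\mathcal P_\sigma}\mathcal E$.

## III. Main Results

Put
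$$r=\frac{k(e^\epsilon+1)}{(k-1)e^\epsilon+1}\in(1,2],$$
and define
$$\Phi(\Lambda,N)=\sup\big\{N_1\tanh x_1+rN_2\tanh x_2:\ N_1+kN_2\le N,\ \ N_1x_1+N_2x_2\le\Lambda\big\},\tag{2}$$
where the four variables are nonnegative reals. Setting $N_2=0$ or $N_1=0$, and using $\tanh x\le\min\{1,x\}$ and $r\le k$, gives
$$\max\Big\{N\tanh\frac\Lambda N,\ \frac{rN}k\tanh\frac{k\Lambda}N\Big\}\le\Phi(\Lambda,N)\le\min\{N,r\Lambda\}.\tag{3}$$
Our two main theorems show that
$$\boxed{\ \mathcal E^*(n,m,b)\ \sim\ \mathcal E_0:=\frac{k(\sigma^2-1)}{e^\epsilon-1}\cdot\frac{\Lambda^2}{n\,\Phi(\Lambda,2^b-1)}.\ }\tag{4}$$

***Multiscale Query (MQ) Scheme.*** The scheme asks whether a value is large relative to a collection of random thresholds. False reports hide the true ones. Since large values are rare, high thresholds need few false reports.

**Theorem 1 (MQ Scheme).** *Fix $k\ge2$, $\epsilon>0$ and $\sigma>1$. For all sufficiently large $\Lambda$ and every $b\ge1$, the MQ scheme has the following properties.*

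1. *Its queries are i.i.d., and each user sends $b$ bits.*
2. *It is $\epsilon$-private on $\mathcal P_\sigma$.*
3. *Its error is at most $(1+o(1))\mathcal E_0$, uniformly over $\theta$ and $p\in\mathcal P_\sigma$. It is unbiased when $m\le\sqrt n$.*

***Lower Bound.*** Adaptive queries and biased estimators do not improve the leading constant.

**Theorem 2 (Lower Bound).** *Fix $k\ge2$, $\epsilon>0$ and $\sigma>1$. Every $b$-bit scheme of Section II that is $\epsilon$-private on $\mathcal P_\sigma$ has error at least $(1-o(1))\mathcal E_0$ for uniform $\theta$ and some $p\in\mathcal P_\sigma$.*

***Comparison.*** With one bit, (4) equals $\frac{k(\sigma^2-1)}{e^\epsilon-1}\cdot\frac{\Lambda^2}{n}$. With unrestricted communication, it is asymptotically smaller by the factor $r\Lambda$. Section VI gives the details.

## IV. The Multiscale Query (MQ) Scheme

We start with a simple scheme whose error bound holds for all values of the parameters. We then refine it to reach the optimal constant.

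### A. 1-bit Example: A Single Threshold

**Scheme Description.** Let $H_m=\sum_{t=1}^m1/t$, and set
$$\tau_t=\min\{1,\sigma^2/t^2\},\qquad\lambda_t=\frac{\tau_t}{\beta-1+2\tau_t}.$$

1. *Queries.* A query consists of uniform signs $z\in\{\pm1\}^k$ and an independent threshold $t\in[m]$, drawn with probability $1/(tH_m)$.
2. *User's answer.* The user computes $X=\mathbf 1\{z_gv\ge t\}$, flips it with probability $\lambda_t$, and sends the resulting bit $A$.
3. *Server's estimation.* The server sums the vectors $Y=2tH_m\frac{A-\lambda_t}{1-2\lambda_t}\,z$.

**Accuracy.** Averaging over the flip and the query gives
$$\mathbb E[Y\mid g,v]=\sum_{t=1}^m\operatorname{sgn}(v)\mathbf 1\{|v|\ge t\}\,\mathbf e_g=v\,\mathbf e_g.$$
The second moment is
$$\mathbb E\|Y\|^2=4kH_m\sum_{t=1}^mt\Big(\Pr(X=1\mid t)+\frac{\tau_t}{\beta-1}+\frac{\tau_t^2}{(\beta-1)^2}\Big).$$
Here $\sum_tt\Pr(X=1\mid t)=\frac14\mathbb E[V^2+|V|]\le\sigma^2/2$ and $\sum_tt\tau_t\le\sigma^2H_m$. The function $\min\{t,\sigma^4/t^3\}$ is unimodal, with integral $\sigma^2$ and maximum $\sigma$, so $\sum_tt\tau_t^2\le2\sigma^2$. Hence
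$$\mathcal E\le\frac{4k\sigma^2H_m}{n}\Big(\frac{H_m}{e^\epsilon-1}+\frac2{(e^\epsilon-1)^2}+\frac12\Big).\tag{5}$$

**Privacy.** Given the group and the query, Markov's inequality gives $\Pr(X=1)\le\tau_t$. Thus $\Pr(A=1)\in[\lambda_t,\beta\lambda_t]$, which proves (1) for the answer 1. Since $\lambda_t\le1/(\beta+1)$, we also have $1-\lambda_t\le\beta(1-\beta\lambda_t)$, which proves it for the answer 0.

### B. The General MQ Scheme

Set $M=e^\Lambda$, $\eta=\Lambda^{-1/6}$ and $t_0=\eta^{-2}$. Each user clips the value to $\bar v=\operatorname{sgn}(v)\min\{|v|,M\}$.

The scheme has $N_1$ *shared cells* of width $x_1$ and $N_2$ *labeled cells* of width $x_2$. Here $(N_1,N_2,x_1,x_2)$ is a nearly optimal point of (2) with integer $N_1,N_2$, chosen in Appendix A. A shared cell uses one symbol for all groups, as Q&A does. A labeled cell uses one symbol per group, as RG does.

For a cell $c$, let $x_c>0$ be its width. Put $r_c=1$ if it is shared and $r_c=r$ if it is labeled. Define
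$$\omega_c=1-e^{-4x_c},\qquad d_c=2(1-e^{-2x_c}),\qquad\ell_c=r_cd_c/\omega_c.$$
The sharp threshold of the example is replaced by the response function
$$F_c(u)=\mathbf 1\{u\ge\eta\}\Big(\min\{1,u^2\}-\min\{1,u^2e^{-4x_c}\}\Big),\qquad u\in\mathbb R.$$

**1) Queries.** Each query contains independent uniform signs $z\in\{\pm1\}^k$. It is a *tail query* with probability $1-\eta$, and a *correction query* otherwise.

For a tail query, represent the cells by disjoint half-open arcs of lengths $2x_c$ on a circle of circumference $2\Lambda$. Rotate the circle uniformly at random, and let $y_c\in[0,2\Lambda)$ be the starting point of arc $c$. The cell receives an orientation and a threshold,
$$(\chi_c,t_c)=\begin{cases}(+1,\ t_0e^{y_c})&\text{if }y_c<\Lambda,\\(-1,\ t_0e^{y_c-\Lambda})&\text{otherwise.}\end{cases}$$

**2) User's Answer.** For a tail query, put
$$f_c=(1-\eta)F_c(\chi_cz_g\bar v/t_c),\qquad\tau_c=s\,\omega_c/t_c^2.$$
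A user in group $g$ sends one symbol, with the following probabilities.

| Symbol | Probability |
|---|---|
| $c$, for a shared cell | $\tau_c/(\beta-1)+f_c$ |
| $(c,g)$, for a labeled cell | $\beta^{-1}\tau_c/(\beta-\beta^{-1})+f_c$ |
| $(c,j)$ with $j\ne g$, for a labeled cell | $\tau_c/(\beta-\beta^{-1})$ |
| null | the remainder |

We call $f_c$ the *signal* and the terms proportional to $\tau_c$ the *decoys*.

For a correction query, the user sends $a\in\{\pm1\}$ with probability
$$\frac12\Big(1+a\,z_g\tanh(\epsilon/2)\,\frac{\psi(v)}{2t_0}\Big),$$
where $\psi$ is the residual defined below.

**3) Server's Estimation.** Let
$$\gamma=\frac{2\Lambda}{(1-\eta)\sum_c\ell_c(d_c-\eta\omega_c)}.\tag{6}$$
The server decodes a tail answer as
$$T=\begin{cases}\gamma\ell_ct_c\chi_c\,z&\text{for the shared symbol }c,\\ \gamma\ell_ct_c\chi_c\,z_j\mathbf e_j&\text{for the labeled symbol }(c,j),\\ 0&\text{for the null symbol.}\end{cases}$$
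The residual is $\psi(v)=\bar v-\mathbb E[T(g)\mid g,v]$, where the expectation is over a tail query and its answer. Appendix A shows that it does not depend on $g$ and that $|\psi|\le2t_0$.

The user's contribution is $Y=T/(1-\eta)$ after a tail query, and $Y=2t_0\coth(\epsilon/2)\,a\,z/\eta$ after a correction query. The estimate is $\hat{\mathbf S}=\sum_iY_i$.

Theorem 1 is proved in Appendix A.

## V. The Lower Bound

The hard instances put almost all their mass on $\pm1$ and spread the mean evenly over the logarithmic scales. Assume that $\Lambda$ is large, and set
$$L=\lceil\Lambda\rceil,\qquad U=\lfloor e^\Lambda/\Lambda\rfloor,\qquad\delta=\frac s{2U},\qquad\nu(v)=\frac1{v(v+1)}\quad(L\le v<U).$$
All sums involving $\nu$ run over this range. We have
$$\sum_v\nu(v)\le\frac1L,\qquad\Lambda_0:=\sum_vv\,\nu(v)\sim\Lambda.$$
For $\xi\in[-\delta,\delta]^k$, define
$$p_g^\xi(\pm v)=(\delta\pm\xi_g)\nu(v),\qquad p_g^\xi(\pm1)=\frac{1-\zeta}2,\qquad\zeta=2\delta\sum_v\nu(v)=o(1).\tag{7}$$
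Each row has second moment at most $1+2\delta U=\sigma^2$, so $p^\xi\in\mathcal P_\sigma$. Row $g$ has mean $2\Lambda_0\xi_g$.

Fix a channel $K$ that is $\epsilon$-private on $\mathcal P_\sigma$, and define
$$u_g(a)=\frac{K(a\mid g,1)+K(a\mid g,-1)}2,\qquad\bar u(a)=\frac1k\sum_gu_g(a),$$
$$w_g(a)=\frac1s\Big(\beta\min_{g'\ne g}u_{g'}(a)-u_g(a)\Big).$$
Applying (1) with all rows uniform on $\pm1$ gives $u_g(a)\le\beta u_{g'}(a)$. In particular, $w_g(a)\ge0$.

The first lemma limits how quickly the probability of an answer can grow with the value. Its second part bounds every symbol by a mixture of a shared symbol and a labeled one.

**Lemma 1.** *For $|v|\ge\sigma$, we have $K(a\mid g,v)\le u_g(a)+w_g(a)v^2$. If $\bar u(a)>0$, there are $\alpha_a\in[0,1]$ and $g_a\in[k]$ such that, for every $g$,*
$$\frac{w_g(a)}{\bar u(a)}\le\frac{\beta-1}s\big(1-\alpha_a+r\alpha_a\mathbf 1\{g=g_a\}\big).\tag{8}$$

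Consequently, symbols with $\bar u(a)=0$ never occur under (7), and we discard them. The second lemma shows that the remaining symbols must divide a limited range of scales among themselves.

**Lemma 2.** *For $a$ in a finite set, let $w_a>0$ and $\lambda_a\ge0$. Suppose that $0\le\phi_a(v)\le w_av^2$ and $\sum_a\phi_a(v)\le1$ for $L\le v<U$. Put $D_a=\sum_v\nu(v)\phi_a(v)$. Then there are $x_a\ge0$ with*
$$\sum_ax_a\le\frac\Lambda2\qquad\text{and}\qquad\sum_a\lambda_a\frac{D_a^2}{w_a}\le4\sum_a\lambda_a\tanh x_a.$$

Together, the two lemmas bound the Fisher information in one answer.

**Lemma 3.** *Let $D_g(a)=\sum_v\nu(v)\big(K(a\mid g,v)-K(a\mid g,-v)\big)$. Uniformly over channels that are $\epsilon$-private on $\mathcal P_\sigma$ and have at most $N+1$ symbols,*
$$J(K):=\frac1k\sum_{g,a}\frac{D_g(a)^2}{\bar u(a)}\le(1+o(1))\frac{4(\beta-1)}s\,\Phi(\Lambda,N).$$

Appendix B proves the three lemmas and deduces Theorem 2.

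## VI. Comparison of the Communication Regimes

**Corollary 1.** *Fix $k,\epsilon,\sigma$ as above, and let $\Lambda\to\infty$.*

1. *If $2^b/\Lambda\to0$, shared cells alone are asymptotically optimal, and*
$$\mathcal E^*\sim\frac{k(\sigma^2-1)}{(e^\epsilon-1)(2^b-1)}\cdot\frac{\Lambda^2}n.$$
2. *If $2^b/\Lambda\to\infty$, labeled cells alone are asymptotically optimal, and*
$$\mathcal E^*\sim\frac{(k-1+e^{-\epsilon})(\sigma^2-1)}{2\sinh\epsilon}\cdot\frac\Lambda n.$$
3. *The error is $O(\Lambda/n)$ if and only if $b\ge\log\Lambda-O(1)$.*
4. *For $k=2$, formula (4) holds with $\Phi(\Lambda,N)=N\tanh(2\Lambda/N)$.*

*Proof.* See Appendix C.

In [1], the privacy level decides between Q&A and RG. Here the number of bits decides between their analogues.

The comparison in [1] fixes the total communication, so that shorter answers allow more users. Under that criterion, labeled cells are asymptotically optimal at every fixed privacy level.

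**Theorem 3.** *Fix $k,\epsilon,\sigma$ as above. For a total budget of $B$ bits, let $\Lambda_B=\ln\min\{m,\sqrt B\}$. As $\Lambda_B\to\infty$,*
$$\min_{1\le b\le B}\mathcal E^*(\lfloor B/b\rfloor,m,b)\sim\frac{(k-1+e^{-\epsilon})(\sigma^2-1)}{2\sinh\epsilon}\cdot\frac{\Lambda_B\log\Lambda_B}B.$$
*This is attained with labeled cells and $b=\lceil\log\Lambda_B+\log\log\Lambda_B\rceil$.*

*Proof.* See Appendix C.

The logarithmic dependence on $m$ requires using the moment bound in the privacy constraint. Using it only in the accuracy analysis leaves the barrier known from ordinary LDP [5].

**Proposition 1.** *Fix $k,\epsilon,\sigma$ as above. If a scheme satisfies (1) for every matrix $p$, then its worst-case error over $\mathcal P_\sigma$ is $\Omega(\min\{m^2/n,\,n^{-1/2}\})$ as $\Lambda\to\infty$, for any $b$.*

*Proof.* See Appendix B.

## VII. Conclusion

We determined the asymptotic minimax error of PMGA under a second-moment bound, for fixed $k,\epsilon,\sigma$ and every answer length. The privacy guarantee relies on the moment bound being correct and, as in [1], averages over the user's value.

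Our lower-order terms decay slowly, so the explicit bound (5) is the more useful guarantee at moderate alphabet sizes. We have not treated variable-length answers, protocols that revisit a user, or exact constants when $k$ or $\epsilon$ varies with $n$.

## Appendix A. The MQ Scheme: Proof of Theorem 1

Write $\Phi=\Phi(\Lambda,N)$ and $\Psi=\sum_cr_c\tanh x_c$. We first choose the cells so that $\Psi\sim\Phi$.

If $N\le\sqrt\Lambda$, take $N$ shared cells of width $\Lambda/N$. Then $\Psi\ge\Phi\tanh\sqrt\Lambda$ by (3).

Otherwise $\Phi\ge\sqrt\Lambda\tanh\sqrt\Lambda$, because $\Phi$ is nondecreasing in $N$. Take a feasible point within 1 of the supremum in (2), round $N_1$ and $N_2$ down, and delete cells of width zero. This gives $\Psi\ge\Phi-4$.

We will use the following consequences of the definitions:
$$\omega_c\le d_c,\qquad\frac{d_c^2}{\omega_c}=4\tanh x_c,\qquad0\le F_c(u)\le\omega_c\min\{1,u^2\}.\tag{9}$$
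They give $\sum_c\ell_cd_c=4\Psi$, and hence $\gamma\sim\Lambda/(2\Psi)$.

**1) Communication.** A tail query has $1+N_1+kN_2\le2^b$ symbols, and a correction query has two.

We check that the tail probabilities are valid. For cells of one orientation, the intervals $[t_c,t_ce^{2x_c})$ are disjoint. So, for any nonnegative nonincreasing function $h$, the sum over these cells satisfies
$$\sum_c\big(h(t_c)-h(t_ce^{2x_c})\big)\le h(t_0).$$
A user has nonzero signal in only one orientation. Taking $h(t)=\min\{1,\bar v^2/t^2\}$ therefore gives $\sum_cf_c\le1-\eta$. Taking $h(t)=t^{-2}$ for both orientations gives
$$\sum_c\tau_c\le2s\eta^4.\tag{10}$$
The decoys have total probability $O(\eta^4)$, which is at most $\eta$ for large $\Lambda$. Thus the null probability is nonnegative. The correction probabilities are valid by (12) below.

**2) Privacy.** Fix a tail query and $p\in\mathcal P_\sigma$. If $f_c>0$, then $|v|\ge\eta t_0=1/\eta$, and so $(1-\eta)v^2\le v^2-1$. By (9), $f_c\le\omega_c(v^2-1)/t_c^2$ for every $v\in\mathcal V$. In every group, the average of $f_c$ therefore lies in $[0,\tau_c]$.

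After averaging over the value, there are three cases.

- A shared symbol has probability in $[\tau_c/(\beta-1),\ \beta\tau_c/(\beta-1)]$ in every group.
- A labeled symbol $(c,j)$ has probability $\rho=\tau_c/(\beta-\beta^{-1})$ in every group other than $j$. In group $j$, its probability lies in $[\rho/\beta,\ \beta\rho]$.
- The null symbol has probability $1-O(\eta^4)\ge1/\beta$ in every group, by (10).

Each case satisfies (1). For a correction query, (12) places all answer probabilities in $[\frac1{\beta+1},\frac\beta{\beta+1}]$, so (1) holds there too.

**3) Accuracy.** We first compute the mean of $T$ given $(g,v)$. For $j\ne g$, the sign $z_j$ is independent of the answer and the rotation, so $T(j)$ has mean zero. The decoy probabilities do not depend on $z$, so they contribute zero to the mean of $T(g)$.

The threshold $t_c$ has density $1/(\Lambda t)$ on $[t_0,t_0M)$, and $\chi_cz_g$ is a uniform sign independent of it. Thus
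$$\mathbb E[T(g)\mid g,v]=\operatorname{sgn}(v)\frac{(1-\eta)\gamma}{2\Lambda}\sum_c\ell_c\int_{t_0}^{t_0M}F_c(|\bar v|/t)\,dt.\tag{11}$$
The integrand vanishes for $t>|\bar v|/\eta$, so the upper limit can be replaced by infinity. Since $\int_0^\infty\min\{1,y^2u^2\}u^{-2}\,du=2y$ for $y>0$,
$$\int_0^\infty F_c(|\bar v|/t)\,dt=|\bar v|\,(d_c-\eta\omega_c).$$
By (6), replacing the lower limit in (11) by zero would give exactly $\bar v$. For $\eta\le1/2$, each omitted integral is at most $t_0\omega_c\le2t_0(d_c-\eta\omega_c)$. Using (6) again,
$$|\psi(v)|\le2t_0.\tag{12}$$
Correction queries contribute $\psi(v)\mathbf e_g$ to the mean of $Y$. Hence $\mathbb E[Y\mid g,v]=\bar v\,\mathbf e_g$.

Next we bound $\mathbb E\|T\|^2$. The definition of $r$ is equivalent to
$$\frac{k-1+\beta^{-1}}{\beta-\beta^{-1}}=\frac k{r(\beta-1)}.\tag{13}$$
The decoys therefore contribute exactly
$$\sum_c(\gamma\ell_ct_c)^2\frac{k\tau_c}{r_c(\beta-1)}=\frac{4ks\gamma^2\Psi}{\beta-1}\sim n\mathcal E_0.\tag{14}$$
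By (9) and $r_c\le2$, the signal of a user with value $v$ contributes at most
$$k\gamma^2\sum_c\frac{\ell_c^2\omega_c}\Lambda\int_0^{|v|/\eta}t\min\{1,v^2/t^2\}\,dt\le8k\gamma^2\Psi\,v^2\,\frac{\frac12+\ln(1/\eta)}\Lambda.$$
Since $\mathbb EV^2\le\sigma^2$, its average is negligible compared with (14).

Correction queries contribute $O(t_0^2/\eta)=O(\Lambda^{5/6})$ to $\mathbb E\|Y\|^2$. This is also negligible, because $n\mathcal E_0=\Omega(\Lambda)$ by (3). Hence $\mathbb E\|Y\|^2\le(1+o(1))n\mathcal E_0$.

Given the users' data, the $Y_i$ are independent with means $\bar V_i\mathbf e_{G_i}$. Therefore
$$\mathbb E\|\hat{\mathbf S}-\mathbf S\|^2\le n\,\mathbb E\|Y\|^2+\mathbb E\Big\|\sum_i(V_i-\bar V_i)\mathbf e_{G_i}\Big\|^2.$$
If $m\le\sqrt n$, no value is clipped and the last term is zero. Otherwise $M=\sqrt n$, and that term is at most $n\sigma^2+n^2(\sigma^2/M)^2=O(n)$. Dividing by $n^2$ completes the proof. ∎

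## Appendix B. The Lower Bound

### A. Proof of Lemma 1

Let $p_g$ have mass $s/(v^2-1)\le1$ at $v$, with the remainder split equally on $\pm1$. Its second moment is $\sigma^2$. Let all other rows be uniform on $\pm1$. Then (1) gives
$$u_g(a)+\frac s{v^2-1}\big(K(a\mid g,v)-u_g(a)\big)\le\beta\min_{g'\ne g}u_{g'}(a),$$
which implies the first claim.

For the second claim, let $u_{(1)}\le u_{(2)}$ be the two smallest of the numbers $u_g(a)$, and let $g_a$ attain $u_{(1)}$. Since $u_{(2)}\le\beta u_{(1)}$, there are $y,y'\ge0$ with
$$u_{(1)}=y+y'/\beta,\qquad u_{(2)}=y+y'.$$
Put $\kappa=(k-1+\beta^{-1})/k$. Then $\bar u(a)\ge y+\kappa y'>0$. For $g\ne g_a$,
$$s\,w_g(a)\le\beta u_{(1)}-u_{(2)}=(\beta-1)y.$$
For the remaining group, (13) gives
$$s\,w_{g_a}(a)=\beta u_{(2)}-u_{(1)}=(\beta-1)(y+r\kappa y').$$
Thus (8) holds with $\alpha_a=\kappa y'/(y+\kappa y')$. ∎

### B. Proof of Lemma 2

Let $Z(W)=\min\{W,1\}+(2U)^{-2}$. We claim that every set $\mathcal B$ of symbols with $\sum_{a\in\mathcal B}w_a=W$ satisfies
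$$\sum_{a\in\mathcal B}D_a\le\int_L^U\min\{t^{-2},W\}\,dt\le2\sqrt{Z(W)}-2\sqrt{Z(0)}.\tag{15}$$
The first inequality follows from $\sum_{a\in\mathcal B}\phi_a(v)\le\min\{1,Wv^2\}$ and $\nu(v)=\int_v^{v+1}t^{-2}dt$.

For the second, we may assume $W\le1$, since neither side changes beyond that point. If $W\ge U^{-2}$, the integral over all of $(0,U)$ equals $2\sqrt W-1/U$, which suffices. If $W<U^{-2}$, the integral is at most $WU$, while
$$2\sqrt{Z(W)}-2\sqrt{Z(0)}=\frac{2W}{\sqrt{Z(W)}+\sqrt{Z(0)}}\ge WU.$$
This proves (15).

Number the symbols $1,2,\dots$ so that $\mu_a=\lambda_aD_a/w_a$ is nonincreasing. Put $Z_0=Z(0)$ and
$$Z_a=Z(w_1+\dots+w_a),\qquad\Delta_a=2\big(\sqrt{Z_a}-\sqrt{Z_{a-1}}\big),\qquad x_a=\frac14\ln\frac{Z_a}{Z_{a-1}}.$$
The $x_a$ telescope, so $\sum_ax_a\le\frac14\ln(1+4U^2)\le\Lambda/2$ for large $\Lambda$.

By (15), each partial sum of the $D_a$ is at most the corresponding partial sum of the $\Delta_a$. Summation by parts and then Cauchy–Schwarz give
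$$X:=\sum_a\lambda_a\frac{D_a^2}{w_a}=\sum_a\mu_aD_a\le\sum_a\mu_a\Delta_a\le\sqrt X\,\Big(\sum_a\lambda_a\frac{\Delta_a^2}{w_a}\Big)^{1/2}.$$
Hence $X\le\sum_a\lambda_a\Delta_a^2/w_a$. Finally, $w_a\ge Z_a-Z_{a-1}$ implies
$$\frac{\Delta_a^2}{w_a}\le4\,\frac{\sqrt{Z_a}-\sqrt{Z_{a-1}}}{\sqrt{Z_a}+\sqrt{Z_{a-1}}}=4\tanh x_a.\qquad∎$$

### C. Proof of Lemma 3

We first account for the difference between $N+1$ and $N$ symbols.

If $N<L$, remove a symbol with the largest $\bar u(a)$. It has $\bar u(a)\ge1/L$ and $|D_g(a)|\le1/L$, so it contributes at most $1/L$ to $J(K)$. If $N\ge L$, remove nothing. Let $\mathcal A'$ be the remaining set.

Dividing $N_1,N_2$ by $y\ge1$ in (2) shows that $\Phi(\Lambda,yN)\le y\,\Phi(\Lambda,N)$. So in both cases
$$\Phi(\Lambda,|\mathcal A'|)\le(1+1/L)\,\Phi(\Lambda,N).\tag{16}$$
From here on, sums over $a$ run over $\mathcal A'$.

Define
$$D_g^\pm(a)=\sum_v\nu(v)\big(K(a\mid g,\pm v)-u_g(a)\big)^+,\qquad D_g^*(a)=\max\{D_g^+(a),D_g^-(a)\}.$$
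Writing $K=\min\{K,u_g\}+(K-u_g)^+$ gives
$$|D_g(a)|\le D_g^*(a)+u_g(a)/L.\tag{17}$$

Fix $g$. If $w_g(a)=0$, then $D_g^*(a)=0$ by Lemma 1, and we set $x_g(a)=0$. Split the other symbols into two sets according to which sign attains $D_g^*(a)$. By Lemma 1, we can apply Lemma 2 to each set, with $w_a=w_g(a)$ and $\lambda_a=w_g(a)/\bar u(a)$. We obtain $x_g(a)\ge0$ such that
$$\sum_ax_g(a)\le\Lambda,\qquad\sum_a\frac{D_g^*(a)^2}{\bar u(a)}\le4\sum_a\frac{w_g(a)}{\bar u(a)}\tanh x_g(a).$$
Averaging over $g$ and using (8),
$$\frac1k\sum_{g,a}\frac{D_g^*(a)^2}{\bar u(a)}\le\frac{4(\beta-1)}s\Big[\sum_{g,a}\frac{1-\alpha_a}k\tanh x_g(a)+r\sum_a\frac{\alpha_a}k\tanh x_{g_a}(a)\Big].\tag{18}$$

The two sums in the bracket have total weights $N_1=\sum_a(1-\alpha_a)$ and $N_2=\frac1k\sum_a\alpha_a$. Let $x_1,x_2$ be the corresponding weighted averages of the arguments of $\tanh$, taken as zero if the weight is zero. Then
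$$N_1+kN_2=|\mathcal A'|,\qquad N_1x_1+N_2x_2\le\frac1k\sum_{g,a}x_g(a)\le\Lambda.$$
Since $\tanh$ is concave on $[0,\infty)$, the bracket in (18) is at most $\Phi(\Lambda,|\mathcal A'|)$.

For the second term of (17), the bound $u_g\le\beta\bar u$ gives
$$\frac1k\sum_{g,a}\frac{u_g(a)^2}{L^2\,\bar u(a)}\le\frac\beta{L^2}.$$
Combining these bounds with (16) and Minkowski's inequality,
$$J(K)\le\frac1L+\Bigg(\sqrt{\frac{4(\beta-1)}s\Big(1+\frac1L\Big)\Phi(\Lambda,N)}+\frac{\sqrt\beta}L\Bigg)^2.$$
The lemma follows because $L\to\infty$ and $\Phi(\Lambda,N)\ge\tanh\Lambda$. ∎

### D. Proof of Theorem 2

We use the van Trees inequality [12] in the following form. Suppose an observation takes finitely many values, with probabilities that are positive and continuously differentiable in $\vartheta\in[-\delta,\delta]$. Let $I(\vartheta)$ be its Fisher information. If $\vartheta$ has prior density $\delta^{-1}\cos^2(\pi\vartheta/(2\delta))$, then every estimator satisfies
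$$\mathbb E(\hat\vartheta-\vartheta)^2\ge\frac1{\mathbb EI(\vartheta)+\pi^2/\delta^2}.$$

Take $\theta$ uniform and $p=p^\xi$, with the coordinates of $\xi$ drawn independently from this prior. Condition on the server's randomness, so that each query is a function of the earlier answers.

Given the past, the next answer has a distribution $P_\xi$ satisfying
$$P_\xi(a)\ge(1-\zeta)\bar u(a),\qquad\frac{\partial P_\xi(a)}{\partial\xi_g}=\frac{D_g(a)}k,$$
where $\bar u$ and $D_g$ refer to the current channel. The possible answer sequences thus have positive probabilities that are polynomial in $\xi$.

Let $I_g(\xi)$ be the Fisher information about $\xi_g$ in the whole sequence. The scores of successive answers are martingale differences, so their second moments add. If $J^*$ denotes the upper bound in Lemma 3, then
$$\sum_gI_g(\xi)\le\frac{nJ^*}{k(1-\zeta)}.$$

We have $\mathbb E_\xi\mathbf S=2n\Lambda_0\xi/k$. Apply the van Trees inequality to each $\xi_g$, given the other coordinates. Convexity of $1/x$ then yields
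$$\frac1{n^2}\,\mathbb E\|\hat{\mathbf S}-\mathbb E_\xi\mathbf S\|^2\ge\frac{4k\Lambda_0^2}{nJ^*/(1-\zeta)+k^2\pi^2/\delta^2}.\tag{19}$$
The bound persists after averaging over the server's randomness.

Here $\delta^{-2}=4U^2/s^2=O(n/\Lambda^2)$, while $J^*$ is bounded away from zero. Since $\Lambda_0\sim\Lambda$, the right side of (19) is $(1-o(1))\mathcal E_0$.

It remains to replace $\mathbb E_\xi\mathbf S$ by $\mathbf S$. Independence of the users gives $\mathbb E\|\mathbf S-\mathbb E_\xi\mathbf S\|^2\le n\sigma^2$. By the triangle inequality in $L^2$,
$$\frac1n\big(\mathbb E\|\hat{\mathbf S}-\mathbf S\|^2\big)^{1/2}\ge\sqrt{(1-o(1))\mathcal E_0}-\frac\sigma{\sqrt n}.$$
The last term is negligible because $n\mathcal E_0=\Omega(\Lambda)$. The error averaged over $\xi$ is therefore at least $(1-o(1))\mathcal E_0$, and so is the error for some $\xi$. ∎

### E. Proof of Proposition 1

Repeat the preceding argument with $U=\lfloor\min\{m,n^{1/4}\}\rfloor$, with $\nu$ the unit mass at $U$, and with $\delta=s/(2U^2)$. The distributions (7) still lie in $\mathcal P_\sigma$, and now $\Lambda_0=U$.

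Privacy for point masses gives $K(a\mid g,\pm U)\le\beta u_{g'}(a)\le\beta^2\bar u(a)$ for any $g'\ne g$. Hence $J(K)\le\beta^4$. Since $\delta^{-2}=O(n)$, the right side of (19) is $\Omega(U^2/n)$. The passage from $\mathbb E_\xi\mathbf S$ to $\mathbf S$ is again negligible, because $U\to\infty$. ∎

## Appendix C. Comparison: Proofs of Corollary 1 and Theorem 3

**Proof of Corollary 1.** By (3), $\Phi\sim N$ when $N/\Lambda\to0$, and this value is attained with $N$ shared cells of equal width. Likewise, $\Phi\sim r\Lambda$ when $N/\Lambda\to\infty$, and this value is attained with $\lfloor N/k\rfloor$ labeled cells of equal width. Parts 1 and 2 follow from (4) and (13).

The bounds (3) also give $\Phi=\Theta(\min\{N,\Lambda\})$, which proves part 3.

For $k=2$ we have $r=2$. The weights $N_1$ and $2N_2$ in (2) sum to at most $N$, and $N_1x_1+2N_2x_2\le2\Lambda$. Concavity gives $\Phi\le N\tanh(2\Lambda/N)$, which matches the lower bound in (3). ∎

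**Proof of Theorem 3.** Put $n=\lfloor B/b\rfloor$. Uniformly over $b\le\Lambda_B^2$, we have $n\sim B/b$ and $\Lambda\sim\Lambda_B$. The stated choice of $b$ satisfies $2^b/\Lambda\to\infty$ and $b\sim\log\Lambda_B$. Part 2 of Corollary 1 therefore gives the upper bound.

For the lower bound, first let $b\le\Lambda_B^2$. Theorem 2 and (3) give
$$\mathcal E^*\ge(1-o(1))\frac{ks\Lambda_B^2}{(\beta-1)B}\cdot\frac b{\min\{2^b-1,\ r\Lambda_B\}}.$$
The function $b/(2^b-1)$ is decreasing, so the last factor is at least $\log(r\Lambda_B+1)/(r\Lambda_B)$. With (13), this is the required bound.

Now let $b>\Lambda_B^2$. Take uniform $\theta$ and all $p_g$ uniform on $\pm1$. Given the server's randomness and all answers, the users' data remain independent, because the likelihood factors over users.

By (1), a user's posterior probability of any group is at most $\beta/(\beta+k-1)$. The squared norm of the posterior mean of $V_i\mathbf e_{G_i}$ is at most the sum of the squared posterior group probabilities, and so it obeys the same bound. Since $\|V_i\mathbf e_{G_i}\|=1$, every estimator has
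$$\mathcal E\ge\frac{k-1}{(\beta+k-1)\,n}=\Omega\Big(\frac{\Lambda_B^2}B\Big).$$
For large $\Lambda_B$, this exceeds the claimed minimum. ∎
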